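\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\JS}{\mathcal{JS}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\mathbf{t}}
\newcommand{\fa}{\mathbf{f}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tl}{\mathord{\sim}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\rg}{\mathrm{g}}
\newcommand{\Bkk}{\B_{\mathrm{KK}}}
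\newcommand{\Bwf}{\B_{\mathrm{wf}}}
\newcommand{\Bcwf}{\B_{\mathrm{cwf}}}
\newcommand{\Bsp}{\B_{\mathrm{sp}}}
\newcommand{\Bst}{\B_{\mathrm{st}}}
\newcommand{\Bpair}{\B_{\mathrm{pair}}}
\DeclareMathOperator{\Compress}{Compress}
\DeclareMathOperator{\Merge}{Merge}
\DeclareMathOperator{\SV}{SV}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\Out}{Out}

\title{On Graph-Like Justifications in Nested Justification Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested justification systems combine groups of rules that are read under different branch evaluations. They can be evaluated by compression or by merging. \citet{MHBD22} stated that the two agree for tree-like justifications and left the graph-like case open. We show that the graph-like equivalence fails, already for a system with seven atoms, and we determine when it holds.

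We assume that the inner evaluations are \emph{tail evaluations}: a finite branch receives its last fact, and an infinite branch receives a truth value that ignores finite prefixes. The outermost evaluation need only meet a weaker condition. If it is not a tail evaluation, we use a variant of merging introduced here. For a given tree of such evaluations, the equivalence holds for all rule sets if and only if every evaluation with a subsystem below it has a property that we call \emph{orderability}. The five standard evaluations are orderable. Among the tail evaluations that respect negation and depend only on signs, the Kripke--Kleene, well-founded and co-well-founded evaluations are the only orderable ones. We also show that the original tree-like theorem fails without an additional hypothesis, and that our variant of merging needs none.
\end{abstract}

\section{Introduction}

In \emph{justification theory} \citep{DBS15}, a fact owes its truth value to an explanation built from rules. Such an explanation, called a justification, is as good as its worst branch, and a \emph{branch evaluation} says how good a branch is. Varying the evaluation yields, among others, the supported, stable, Kripke--Kleene and well-founded semantics of logic programs.

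Justifications come in two kinds \citep{MBD20}. A \emph{tree-like} justification may explain different occurrences of a fact by different rules. A \emph{graph-like} justification commits to one rule per fact. In particular, it is a finite object whenever there are finitely many facts, which makes it the more convenient kind to store or to show to a user.

\emph{Nested} systems place rule sets inside one another, each with its own evaluation. \citet{DBS15} gave them a semantics by \emph{compression}, which replaces the inner rules by summaries of their effect. \citet{MHBD22} proposed \emph{merging}, which keeps all rules and combines the evaluations, so that explanations still mention the rules that were written down. Their main theorem (Theorem~6.1 of the full version) says that compression and merging agree for tree-like justifications, provided that every evaluation sends finite branches to their last fact and infinite branches to a truth value. They ask whether the same is true for graph-like justifications.

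The difficulty is that compression lets each outer fact use its own explanation of an inner fact. A graph-like justification in the merge must find one explanation that suits all outer facts at once. We show that this is possible exactly when the outer facts can be made to share a well-ordered preference among the places to which an inner explanation may lead.

Our results are the following. The terms used are defined in Sections~\ref{sec:prelim}--\ref{sec:order} and~\ref{sec:appl}.
(1)~A \emph{negative answer} to the question in general, by a finite two-level system whose evaluations, used alone, never distinguish graph-like from tree-like justifications (Example~\ref{ex:counter}).
(2)~An \emph{exact criterion}. For a tree of evaluations with an admissible root and tail evaluations below it, the graph-like equivalence holds for all rule sets if and only if every evaluation that is not innermost is orderable (Theorem~\ref{thm:graph}). Nothing more is required of the innermost ones.
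(3)~A \emph{classification}. A tail evaluation that respects negation and is invariant under renaming is orderable if and only if it values graph-like justifications as the Kripke--Kleene, well-founded or co-well-founded evaluation does (Theorem~\ref{thm:class}).
(4)~A \emph{correction and extension of the tree-like theorem}. As stated, it fails for evaluations that depend on prefixes (Example~\ref{ex:prefix}). We give a variant of merging for which it holds, even with an arbitrary outermost evaluation (Theorem~\ref{thm:tree}). Result~(2) is stated for this variant, which is the original merge whenever all evaluations are tail evaluations.

\medskip\noindent
\textbf{Outline of the paper}: Section~\ref{sec:prelim} fixes terminology. Sections~\ref{sec:nested} and~\ref{sec:merge} treat compression and merging, and Section~\ref{sec:order} introduces orderability. The equivalence theorems are in Section~\ref{sec:equiv}, and Section~\ref{sec:appl} applies them. Section~\ref{sec:concl} discusses related work. Proofs are given in the appendices.

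\section{Preliminaries}\label{sec:prelim}

We follow \citet{MHBD22}, but consider only justifications that are rooted and locally complete. We use the axiom of choice.

Facts come with an involution $\tl$, called complement. The \emph{logical} facts $\Lg=\{\fa,\un,\tr\}$ are ordered by $\fa<\un<\tr$, with $\tl\tr=\fa$ and $\tl\un=\un$. Every other fact has a \emph{sign}, $+$ or $-$, opposite to that of its complement. A \emph{fact space} is a set of facts that contains $\Lg$ and is closed under $\tl$. It may be infinite, and it can always be enlarged by fresh facts. An \emph{interpretation} of a fact space $\F$ is a map $\I:\F\to\Lg$ that commutes with $\tl$ and fixes the logical facts.

\begin{definition}
A \emph{frame} $\langle\F,\F_d,R\rangle$ consists of a fact space, a $\tl$-closed set $\F_d\subseteq\F\setminus\Lg$ of \emph{defined} facts, and a set of \emph{rules} $x\gets A$ with $x\in\F_d$ and $\emptyset\neq A\subseteq\F$, at least one for each defined fact. The body $A$ is a \emph{case} of $x$. Facts outside $\F_d$ are \emph{open}.

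A \emph{branch} is an infinite sequence of defined facts, or a finite non-empty such sequence followed by one open fact. A \emph{branch evaluation} $\B$ assigns to each branch of each frame a fact of that frame, depending only on the sequence. A frame with an evaluation is a \emph{justification system}.
\end{definition}

There are five standard evaluations. The \emph{Kripke--Kleene}, \emph{well-founded} and \emph{co-well-founded} evaluations send a finite branch to its last fact, and treat infinite branches as follows.
\[
\begin{array}{l|ccc}
 & \text{eventually positive} & \text{eventually negative} & \text{otherwise}\\\hline
\Bkk & \un & \un & \un\\
\Bwf & \fa & \tr & \un\\
\Bcwf & \tr & \fa & \un
\end{array}
\]
The \emph{supported} evaluation $\Bsp$ returns the second fact of a branch. The \emph{stable} evaluation $\Bst$ returns the first fact whose sign is opposite to that of the initial fact, and agrees with $\Bwf$ if there is none.

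\begin{definition}
An evaluation $\B$ is
\begin{itemize}
\item \emph{plain} if it sends finite branches to their last fact and infinite branches into $\Lg$;
\item a \emph{tail evaluation} if it is plain and deleting a finite prefix of an infinite branch never changes its value;
\item \emph{admissible} if $\B(x\,y)=y$ for every two-element branch, and $\I(\B(x_0\cdots x_n\,l))$ is monotone in $l\in\Lg$ for all $\I$ and $x_0,\dots,x_n$.
\end{itemize}
It \emph{respects negation} if $\B(\tl\bb)=\tl\B(\bb)$ for all $\bb$. A plain evaluation is \emph{sign-based} if the value of an infinite branch depends only on its sequence of signs.
\end{definition}

Plainness is the hypothesis of the theorem of \citet{MHBD22}. The evaluations $\Bkk$, $\Bwf$ and $\Bcwf$ are tail evaluations. All plain evaluations are admissible, and so are $\Bsp$ and $\Bst$.

\begin{definition}
A \emph{justification for} a defined fact $x$ is a directed graph whose nodes are labelled by facts, with a root labelled $x$ from which all nodes are reachable. Nodes with an open label are \emph{leaves} and have no successors. A node with a defined label $z$ is \emph{internal}, and the labels of its successors form a case of $z$. The justification is \emph{tree-like} (of kind $\rt$) if it is a tree, and \emph{graph-like} (of kind $\rg$) if no two nodes share a label.
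\end{definition}

In a graph-like justification $J$ we identify nodes with their labels, and write $J(z)$ for the set of successors of $z$. For any justification $J$, let $\Br(J)$ be the set of label sequences of maximal paths from the root. Unravelling $J$ gives a tree-like justification with the same branches. In a system with evaluation $\B$, put
\[
\Out(J)=\{\B(\bb)\mid\bb\in\Br(J)\},\qquad \val(J,\I)=\min\{\I(a)\mid a\in\Out(J)\}.
\]
For $\tau\in\{\rt,\rg\}$, the \emph{supported value} $\SV^\tau(x,\I)$ is the maximum of $\val(J,\I)$ over the justifications for $x$ of kind $\tau$. An interpretation $\I$ is a \emph{$\tau$-model} if $\SV^\tau(x,\I)=\I(x)$ for all defined $x$. Two systems with the same facts and the same defined facts are \emph{$\tau$-equivalent} if they have the same function $\SV^\tau$. They then have the same $\tau$-models.

\section{Nested Systems and Their Compression}\label{sec:nested}

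Our theorems fix the evaluations and let the rules vary, so we separate the two.

\begin{definition}
A \emph{scheme} $\T$ is a rooted tree without infinite paths, in which each vertex $\nu$, called a \emph{component}, carries an evaluation $\B_\nu$. A component without children is \emph{innermost}. A \emph{nested system} $\JS$ over $\T$ consists of a fact space $\F$ and a frame $\langle\F,D_\nu,R_\nu\rangle$ for each component, such that the sets $D_\nu$ are pairwise disjoint, and a fact of $D_\mu$ occurs in a body of $R_\nu$ only if $\mu$ is $\nu$, an ancestor of $\nu$ or a descendant of $\nu$. The facts of $D_\nu$ are \emph{local} to $\nu$.
\end{definition}

For finite schemes, this is the description by nesting trees given by \citet{MHBD22}. \emph{From now on, all evaluations below the root are plain.} We write $D$, $R$ and $\B$ for the local facts, rules and evaluation of the root. We write $\JS_i$ for the nested system at the $i$th child of the root, $E_i$ for the set of facts local to some component of $\JS_i$, and $E=\bigcup_iE_i$. Rules of $\JS_i$ mention no fact of $E\setminus E_i$.

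\begin{definition}[\citealp{DBS15,MHBD22}]
For $\tau\in\{\rt,\rg\}$, the system $\Compress^\tau(\JS)$ has defined facts $D\cup E$, evaluation $\B$, and the following rules:
\begin{itemize}
\item[(C1)] $y\gets\Out(K)$, where $y\in E_i$ and $K$ is a justification of kind $\tau$ for $y$ in $\Compress^\tau(\JS_i)$;
\item[(C2)] $z\gets(A\setminus E)\cup\bigcup_{y\in A\cap E}\varphi(y)$, where $z\gets A$ is in $R$ and each $y\gets\varphi(y)$ is a rule of type (C1).
\end{itemize}
\end{definition}

These two steps are known as flattening and unfolding. Because the inner evaluations are plain, no body in the compression contains a fact of $E$.

\section{Merging-Based Semantics for Nested Systems}\label{sec:merge}

The \emph{merged frame} of $\JS$ has defined facts $D\cup E$ and contains the rules of all components. We need to evaluate only those of its branches in which each fact belongs to a case of its predecessor, and we consider no others. An infinite branch of this sort either visits $D$ infinitely often or eventually stays in a single $E_i$. By induction, there is a unique highest component whose local facts fill infinitely many of its positions.

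\begin{definition}[\citealp{MHBD22}]
$\Merge(\JS)$ is the merged frame with the following evaluation $\B^*$. A finite branch is sent to its last fact. For infinite $\bb$, let $\nu$ be the component just described, delete from $\bb$ all facts outside $D_\nu$, and apply $\B_\nu$.
\end{definition}

The evaluation $\B_\nu$ is thus shown all visits to $\nu$, including those made before the branch last returned to a higher component. Compression forgets those visits. As a result, plainness alone does not give the tree-like equivalence.

\begin{example}\label{ex:prefix}
Let $\B_0$ be the plain evaluation that sends an infinite branch to $\tr$ if its first fact is positive, and to $\fa$ otherwise. With $p,q,z$ positive, consider
\[
\Bkk:\left\{\begin{array}{l}
z\gets\tl q;\quad \tl z\gets q\\
\B_0:\{\,p\gets z;\quad \tl p\gets\tl z;\quad q\gets q;\quad \tl q\gets\tl q\,\}
\end{array}\right\}.
\]
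In the merge, the only branch from $p$ is $p\,z\,\tl q\,\tl q\cdots$, and its value is $\B_0(p\,\tl q\,\tl q\cdots)=\tr$. In the compression, the rules for $p$ and $z$ are $p\gets z$ and $z\gets\fa$, so $p$ has supported value $\fa$. The system satisfies the hypotheses of Theorem~6.1 of \citet{MHBD22}, but not its conclusion.
\end{example}

For sign-based evaluations, every dependence on prefixes causes such a failure.

\begin{proposition}\label{prop:prefix}
Let $\T$ have at least two components, all with plain sign-based evaluations, and let $\tau\in\{\rt,\rg\}$. If $\Compress^\tau(\JS)$ and $\Merge(\JS)$ are $\tau$-equivalent for every $\JS$ over $\T$, then all evaluations of $\T$ are tail evaluations.
\end{proposition}

The following variant removes the mismatch and still keeps the original rules.

\begin{definition}
$\Merge^\sharp(\JS)$ is the merged frame with the evaluation $\B^\sharp(\bb)=\B(\kappa(\bb))$. Here the \emph{contraction} $\kappa(\bb)$ is defined recursively, using the evaluations $\B^\sharp_i$ of the systems $\Merge^\sharp(\JS_i)$. Keep the first fact of $\bb$ and delete all later occurrences of facts of $E$. If $\bb$ is infinite and eventually stays in $E_i$, append $\B_i^\sharp(\mathbf c)$, where $\mathbf c$ is the longest suffix of $\bb$ that lies in $E_i$.
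\end{definition}

\begin{lemma}\label{lem:sharp}
If all evaluations of $\JS$ are plain, then $\B^\sharp$ is plain. If all are tail evaluations, then $\B^\sharp$ is a tail evaluation and $\Merge^\sharp(\JS)=\Merge(\JS)$.
\end{lemma}

In Example~\ref{ex:prefix}, the branch from $p$ contracts to $p\,z\,\fa$, which is the branch found in the compression.

\section{Orderable Branch Evaluations}\label{sec:order}

For graph-like justifications there is a second obstacle, which is present even for tail evaluations. Call an evaluation \emph{graph-reducible} if $\SV^\rg=\SV^\rt$ in every unnested system that uses it. The term comes from Marynissen's thesis; see \citet{MB22}. One might expect the equivalence to hold when all components are graph-reducible, but it does not.

\begin{example}\label{ex:counter}
Let $\Bpair$ be the plain evaluation that looks at pairs of consecutive signs. It sends an infinite branch to $\tr$ if ${+}{+}$ occurs infinitely often and ${-}{-}$ finitely often, to $\fa$ if ${-}{-}$ occurs infinitely often and ${+}{+}$ finitely often, and to $\un$ otherwise. This is a sign-based tail evaluation that respects negation. Both $\Bpair$ and $\Bkk$ are graph-reducible (Lemma~\ref{lem:pair}). Consider
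\[
\Bpair:\left\{\begin{array}{l}
p_1\gets\tl q_1;\quad \tl q_1\gets\tl r_1;\quad \tl r_1\gets h\\
\tl q_2\gets\tl r_2;\quad \tl r_2\gets p_2;\quad p_2\gets h\\
\Bkk:\{\,h\gets p_1;\quad h\gets\tl q_2;\quad \tl h\gets\tl p_1,q_2\,\}
\end{array}\right\},
\]
where the seven atoms are positive and each outer rule $x\gets y$ is accompanied by $\tl x\gets\tl y$. The rules of complementary facts are therefore dual to each other.

There are two loops through $h$. Their outer parts are $\alpha=p_1\,\tl q_1\,\tl r_1$, with signs ${+}{-}{-}$, and $\beta=\tl q_2\,\tl r_2\,p_2$, with signs ${-}{-}{+}$. We have
\[
\Bpair(\alpha^\omega)=\Bpair(\beta^\omega)=\fa,\qquad \Bpair((\alpha\beta)^\omega)=\un,
\]
and no infinite concatenation of $\alpha$ and $\beta$ has value $\tr$.

The compression contains the rules $\tl r_1\gets\tl q_2$ and $p_2\gets p_1$. A graph-like justification can use them to alternate between $\alpha$ and $\beta$. So $h$ and the six facts of $\alpha$ and $\beta$ have supported value $\un$. Their complements have one rule each. From such a complement, every branch is infinite and contains ${+}{+}$ infinitely often, and the branch that alternates between $\tl\alpha$ and $\tl\beta$ has value $\un$. Hence the compression has exactly one $\rg$-model, in which all seven atoms are $\un$.

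In the merge, a graph-like justification must choose one rule for $h$, and so one loop. Thus $\SV^\rg(h,\I)=\fa$ for all $\I$, whereas $\SV^\rg(\tl h,\I)=\un$ as before. The merge has no $\rg$-model at all.
\end{example}

In this example $\tl r_1$ prefers $\tl q_2$ to $p_1$, while $p_2$ has the opposite preference. The next definition rules out such conflicts. Given a directed graph $G$ and a well-order $\preceq$ of its nodes, let $G\dn$ be the graph on the same nodes that has an edge $v\to w'$ whenever $G$ has an edge $v\to w$ with $w'\preceq w$. If $J$ is a graph-like justification, then $J\dn$ is one too, with the same root and leaves, in a frame with more rules.

\begin{definition}
An evaluation is \emph{orderable} if, for every graph-like justification $J$ in any frame and every interpretation $\I$, there is a well-order of the nodes of $J$ such that $\val(J\dn,\I)=\val(J,\I)$.
\end{definition}

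Since $J\dn$ contains $J$, only the inequality $\geq$ is at stake. For tail evaluations, the condition concerns infinite paths alone. Let $W$ be a class of infinite sequences of non-logical facts. A graph whose nodes are non-logical facts \emph{satisfies} $W$ if all its infinite paths are in $W$. We call $W$ \emph{orderable} if every graph $G$ that satisfies $W$ has a well-order for which $G\dn$ satisfies $W$. For a set $A$ of facts, let $A\up$ be $A$ together with all logical facts that are above a logical fact of $A$ in the truth order.

\begin{lemma}\label{lem:tail}
Let $\B$ be a tail evaluation, and let $W_\theta$ be the class of infinite branches $\bb$ with $\B(\bb)\geq\theta$. The following are equivalent.
\begin{enumerate}
\item $\B$ is orderable.
\item $W_\tr$ and $W_\un$ are orderable.
\item Every graph-like justification $J$ has a well-order with $\Out(J\dn)\subseteq\Out(J)\up$.
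\end{enumerate}
The same holds if all three statements are restricted to finite graphs.
\end{lemma}

\section{Equivalence of Compression and Merging}\label{sec:equiv}

We begin with the tree-like case, which also provides one half of the graph-like case. The proof uses the shrinking and expanding operations of \citet{MHBD22}.

\begin{theorem}\label{thm:tree}
Let $\JS$ be a nested system with an arbitrary evaluation at the root and plain evaluations elsewhere. Then $\Compress^\rt(\JS)$ and $\Merge^\sharp(\JS)$ are $\rt$-equivalent. Moreover,
$\SV^\rg_{\Merge^\sharp(\JS)}\leq\SV^\rg_{\Compress^\rg(\JS)}$.
\end{theorem}

By Lemma~\ref{lem:sharp}, the original theorem is therefore correct for tail evaluations.

Expanding makes many copies of each inner fact, so it does not preserve graph-likeness. Our main theorem says when the copies can be avoided.

\begin{theorem}\label{thm:graph}
Let $\T$ be a scheme with an admissible evaluation at the root and tail evaluations elsewhere. The following are equivalent.
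\begin{enumerate}
\item For every nested system $\JS$ over $\T$, the systems $\Compress^\rg(\JS)$ and $\Merge^\sharp(\JS)$ are $\rg$-equivalent.
\item Every component of $\T$ that is not innermost has an orderable evaluation.
\end{enumerate}
They remain equivalent if the first is restricted to finite fact spaces and orderability to finite justifications. If the root also has a tail evaluation, then $\Merge^\sharp$ can be replaced by $\Merge$.
\end{theorem}

For sufficiency, the well-order makes the demands of different outer facts comparable, and each inner fact takes its rule from the most demanding explanation in which it occurs. For necessity, we insert an inner system that offers a choice from every non-empty set of nodes, and read a well-order off the choices that a graph-like justification makes. Both theorems are proved in Appendix~\ref{app:main}.

\begin{remark}\label{rem:incomp}
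Orderability and graph-reducibility are incomparable. By Example~\ref{ex:counter} and Theorem~\ref{thm:graph}, $\Bpair$ is graph-reducible but not orderable. Conversely, take the tail evaluation that sends an infinite branch to $\tr$ if it uses finitely many facts and is not ultimately periodic, and to $\fa$ otherwise. A graph with an infinite path has one that is periodic or repeats no node. So only graphs without infinite paths satisfy $W_\tr=W_\un$. These can be well-ordered so that all edges descend, and hence the evaluation is orderable. Yet with the rules $a\gets a$, $a\gets b$ and $b\gets a$ we have $\SV^\rt(a,\I)=\tr$ and $\SV^\rg(a,\I)=\fa$.
\end{remark}

\section{Application: Which Semantics Can Be Nested}\label{sec:appl}

\begin{proposition}\label{prop:standard}
The evaluations $\Bsp$, $\Bst$, $\Bkk$, $\Bwf$ and $\Bcwf$ are orderable.
\end{proposition}

Together with Theorems~\ref{thm:tree} and~\ref{thm:graph}, this gives the following.

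\begin{corollary}
Let $\JS$ have one of the five standard evaluations at the root. Suppose that every other component has one of $\Bkk$, $\Bwf$, $\Bcwf$, or is innermost and has an arbitrary tail evaluation. Then $\Compress^\tau(\JS)$ and $\Merge^\sharp(\JS)$ are $\tau$-equivalent for both $\tau=\rt$ and $\tau=\rg$.
\end{corollary}

This covers both applications discussed by \citet{MHBD22}: fixpoint definitions, and aggregates nested under the stable evaluation, which is not plain.

Under natural symmetry assumptions, there are no further orderable tail evaluations. A \emph{renaming} is an injective map, defined on a $\tl$-closed set of non-logical facts, that preserves signs and commutes with $\tl$. A plain evaluation is \emph{invariant} if renaming an infinite branch does not change its value. Sign-based evaluations are invariant. An invariant evaluation may also take into account which facts of a branch are equal or complementary.

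\begin{theorem}\label{thm:class}
An invariant tail evaluation $\B$ that respects negation is orderable if and only if there is $\B'\in\{\Bkk,\Bwf,\Bcwf\}$ such that $\val(J,\I)$ is the same under $\B$ and $\B'$ for all graph-like $J$ and all $\I$. If $\B$ is also sign-based, it is orderable if and only if it is one of these three.
\end{theorem}

The proof, in Appendix~\ref{app:appl}, uses infinite justifications. Combining the theorem with Proposition~\ref{prop:prefix}, Lemma~\ref{lem:sharp} and Section~\ref{sec:equiv}, we get a complete answer for the original merge in the sign-based, negation-respecting case.

\begin{corollary}
Let $\T$ have at least two components, all with plain sign-based evaluations that respect negation.
\begin{enumerate}
\item $\Compress^\rt(\JS)$ and $\Merge(\JS)$ are $\rt$-equivalent for all $\JS$ over $\T$ if and only if all evaluations of $\T$ are tail evaluations.
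\item $\Compress^\rg(\JS)$ and $\Merge(\JS)$ are $\rg$-equivalent for all $\JS$ over $\T$ if and only if all evaluations of $\T$ are tail evaluations and each one that is not innermost is $\Bkk$, $\Bwf$ or $\Bcwf$.
\end{enumerate}
\end{corollary}

\section{Conclusion and Related Work}\label{sec:concl}

We have shown that the question of \citet{MHBD22} has a negative answer in general and that, for tail evaluations under an admissible root, orderability is the exact condition for a positive one.

\citet{MBD20} related justifications to strategies in games, with graph-like justifications corresponding to positional strategies. In those terms, merging tail evaluations amounts to taking a lexicographic product of objectives. The closest earlier result is due to \citet{Ohl23}. He characterises positional objectives with a neutral letter by well-ordered monotone universal graphs, and shows that the prefix-independent ones are closed under finite lexicographic products. \citet{COSW26} extend this to infinite products. Orderability is modelled on Ohlmann's monotonicity.

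When every component has such universal graphs, his closure theorem offers another route to the graph-like equivalence, by way of the tree-like one. For finite nestings of $\Bkk$, $\Bwf$ and $\Bcwf$ alone, positional determinacy of parity games \citep{EJ91,Zie98} already suffices. That route works by showing that the graph-like and tree-like values of the merge coincide. Theorem~\ref{thm:graph} also applies when they differ, because the innermost tail evaluations are arbitrary and the others need not be graph-reducible (Remark~\ref{rem:incomp}). It further allows a prefix-dependent root, and its condition is necessary.

Several of our techniques come from that literature. Combining strategies by always following the one of least index is a standard device; see, for example, \citet{CN06}. The choice from all subsets in Appendix~\ref{app:nec} is adapted from \citet{Ohl23}. Turning the choices into a well-order by repeated removal is Zermelo's argument, which \citet[Lemma~4.1]{Sun26} uses for the same purpose. \citet{CN06} prove that the prefix-independent objectives that are positional for both players on all edge-labelled arenas are parity objectives, and Lemma~\ref{lem:inj} adapts their word combinatorics. Theorem~\ref{thm:class} needs additional steps, because a fact labels only one node and evaluations can see repeated and complementary facts. The thresholds of $\Bpair$ are parity conditions on pairs, the class that \citet{BL26} identify for vertex-coloured games with finitely many colours.

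\citet{MPBD18} gave an evaluation for which the graph-like supported values of $x$ and $\tl x$ need not be complementary. Example~\ref{ex:counter} shows that merging can produce this defect from graph-reducible components.

We leave two questions open. One is a graph-like criterion for $\Merge^\sharp$ when inner evaluations depend on prefixes. The other is an analogue of Theorem~\ref{thm:class} for finite fact spaces.

\appendix

\section{Proofs for Section~\ref{sec:merge}}

Schemes have no infinite paths, so we may argue by induction on them, assuming a statement for all $\JS_i$ when proving it for $\JS$. If the root has no children, then $E=\emptyset$, the map $\kappa$ is the identity, and $\Compress^\tau(\JS)$ and $\Merge^\sharp(\JS)$ are both the root system.

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
We use induction. Suppose all evaluations are plain. If $\bb$ is finite, then $\kappa(\bb)$ is finite and has the same last fact. If $\bb$ is infinite, then $\kappa(\bb)$ is infinite or ends in the logical fact $\B_i^\sharp(\mathbf c)$. So $\B^\sharp$ is plain.

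Suppose all are tail evaluations. Deleting a finite prefix of an infinite branch does not change the component $\nu$ used by $\B^*$, and deletes only a finite prefix of the sequence given to $\B_\nu$. So $\B^*$ is a tail evaluation. If $\bb$ visits $D$ infinitely often, then $\kappa(\bb)$ is the restriction of $\bb$ to $D$, possibly preceded by one fact, and so $\B^\sharp(\bb)=\B^*(\bb)$. If $\bb$ is infinite and eventually stays in $E_i$, then $\B^\sharp(\bb)=\B^\sharp_i(\mathbf c)=\B^*(\mathbf c)=\B^*(\bb)$, where the middle equality is the induction hypothesis.
\end{proof}

The next lemma lets us place a small system anywhere in a scheme.

\begin{lemma}\label{lem:empty}
Suppose the root evaluation is admissible and no component outside the subtree at $\nu$ has local facts. For every defined fact, the supported values in $\Compress^\tau$ and in $\Merge^\sharp$ are then the same for $\JS$ as for the subsystem at $\nu$.
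\end{lemma}

\begin{proof}
All evaluations of $\JS$ are admissible, so it suffices to move up one level. Thus let $D=\emptyset$ and $E=E_i$, and let $x\in E$. A justification for $x$ in $\Compress^\tau(\JS)$ consists of one rule $x\gets\Out(K)$. Its branches are $x\,a$ for $a\in\Out(K)$, and $\B(x\,a)=a$. So the same sets of outcomes occur as in $\Compress^\tau(\JS_i)$. In the merged frame, a branch $\bb$ from $x$ has $\kappa(\bb)=x\,\B_i^\sharp(\bb)$, since $\B_i^\sharp$ is plain. Hence $\B^\sharp(\bb)=\B^\sharp_i(\bb)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prefix}]
Fix a component $\nu$. Take facts $y,z,x_0,x_1,\dots$ of arbitrary signs, no two of them equal or complementary. As $\B_\nu$ is sign-based, it suffices to show that $\B_\nu(y\,x_0x_1\cdots)=\B_\nu(x_0x_1\cdots)$. Let the $x_k$ be local to $\nu$, with rules $x_k\gets x_{k+1}$. Each rule $a\gets b$ in this proof is accompanied by $\tl a\gets\tl b$, and there are no further defined facts.

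If $\nu$ is the root, let $y$ be local to a child, with rule $y\gets x_0$. The supported value of $y$ is $\B_\nu(y\,x_0x_1\cdots)$ in the compression and $\B_\nu(x_0x_1\cdots)$ in $\Merge(\JS)$.

Otherwise let $y$ be local to $\nu$ and $z$ to its parent, with rules $y\gets z$ and $z\gets x_0$. In $\Merge(\JS)$, the supported value of $y$ is $\B_\nu(y\,x_0x_1\cdots)$. The compression at the parent has the rules $y\gets z$ and $z\gets\B_\nu(x_0x_1\cdots)$. By Lemma~\ref{lem:empty}, the supported value of $y$ in $\Compress^\tau(\JS)$ is $\B_\nu(x_0x_1\cdots)$.
\end{proof}

\section{Proofs for Section~\ref{sec:order}}

We say that a well-order \emph{refines} an ordinal-valued function $r$ if $r(v)<r(w)$ implies $v\prec w$. Such a well-order always exists, and $w'\preceq w$ then implies $r(w')\leq r(w)$. If $G$ has no infinite path, then the rank $r(v)=\sup\{r(w)+1\mid v\to w\}$ is well defined. For a well-order that refines it, $G\dn$ has no infinite path either. We call this \emph{ordering by rank}.

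\begin{proof}[Proof of Lemma~\ref{lem:tail}]
$1\Rightarrow2$. Let $G$ satisfy $W_\theta$. Add a fresh root with an edge to each node of $G$, and then a leaf $\tr$ with an edge from every other node. The result is a graph-like justification $J$ in a suitable frame, and its value is at least $\theta$. Take a well-order for which $J\dn$ has the same value, and restrict it to $G$. Every infinite path of $G\dn$, preceded by the root, is a branch of $J\dn$. So the path is in $W_\theta$.

$2\Rightarrow3$. Let $G$ be the subgraph of $J$ on its internal nodes. If $G$ has no infinite path, order it by rank. Otherwise let $\theta$ be the least value of an infinite path of $G$. Every such path is a suffix of a branch of $J$, so $\theta\in\Out(J)$. Choose a well-order for which $G\dn$ satisfies $W_\theta$; any well-order will do if $\theta=\fa$. In both cases, extend the well-order to the leaves arbitrarily. A finite branch of $J\dn$ ends in a leaf of $J$, and all leaves of $J$ are in $\Out(J)$. An infinite branch of $J\dn$ is a path of $G\dn$, so it can occur only in the second case, and has value at least $\theta$.

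$3\Rightarrow1$. An interpretation has the same minimum on $A\up$ as on $A$.

All these constructions preserve finiteness.
\end{proof}

\begin{lemma}\label{lem:pair}
$\Bpair$ and $\Bkk$ are graph-reducible.
\end{lemma}

\begin{proof}
We use positional determinacy of parity games \citep{EJ91,Zie98}: on any arena with finitely many priorities, if a player can force the greatest priority seen infinitely often to be even, then she can do so by a strategy that depends only on the current position.

Fix a frame, an interpretation $\I$ and $\theta\in\{\un,\tr\}$. At a defined fact $z$, Eve chooses a rule $z\gets A$. Adam then chooses $y\in A$, and the play moves to $y$ through an intermediate position $(z,y)$. An open fact $y$ has only a self-loop, with priority $0$ if $\I(y)\geq\theta$ and $1$ otherwise. For $\Bpair$ and defined $y$, the priority of $(z,y)$ depends on the two signs:
\[
\begin{array}{c|ccc}
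 & {+}{+} & {-}{-} & \text{different}\\\hline
\theta=\tr & 2 & 3 & 1\\
\theta=\un & 2 & 1 & 0
\end{array}
\]
For $\Bkk$ it is $1$ if $\theta=\tr$ and $0$ if $\theta=\un$. All other positions have priority $0$. Eve wins a play exactly when the corresponding branch has value at least $\theta$ under $\I$. So a tree-like justification of value at least $\theta$ gives her a winning strategy, and a positional winning strategy gives a graph-like justification of value at least $\theta$. Thus $\SV^\rt\leq\SV^\rg$. The reverse inequality follows by unravelling.
\end{proof}

\section{Proofs of Theorems~\ref{thm:tree} and~\ref{thm:graph}}\label{app:main}

\subsection{Shrinking}

\begin{lemma}\label{lem:shrink}
For every justification $J'$ of kind $\tau$ for $x$ in $\Merge^\sharp(\JS)$, there is a justification $J$ of kind $\tau$ for $x$ in $\Compress^\tau(\JS)$ with $\Out(J)\subseteq\Out(J')$.
\end{lemma}

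\begin{proof}
We use induction. For a node $m$ of $J'$ with label $y\in E_i$, let $J'_m$ be the part of $J'$ obtained by following edges from $m$ and stopping at the first label outside $E_i$. It is a justification of kind $\tau$ for $y$ in $\Merge^\sharp(\JS_i)$. By induction, there is a rule $y\gets\varphi_m$ of type (C1) with $\varphi_m\subseteq\Out(J'_m)$.

For each $a\in\varphi_m$ we select a node $o(m,a)$ labelled $a$. If $a\notin\Lg$, we select a leaf of $J'_m$; one exists because $\B_i^\sharp$ is plain. If $a\in\Lg$, we select any node of $J'$ labelled $a$, after adding one to $J'$ if there is none.

Replace each edge $n\to m$ that leads from a label in $D$ to a label in $E$ by the edges $n\to o(m,a)$ for $a\in\varphi_m$. If $x\in E$, also replace the edges leaving the root $m_0$ by the edges $m_0\to o(m_0,a)$ for $a\in\varphi_{m_0}$. Let $J$ be the part reachable from the root. It is a justification in $\Compress^\tau(\JS)$, and it is graph-like if $J'$ is. If $\tau=\rt$, we unravel it.

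A new edge to $o(m,a)$ stands for a maximal path of $J'_m$ from $m$ with value $a$. If $a\notin\Lg$, this path can be taken to end in $o(m,a)$. If $a\in\Lg$, no edge follows the new edge. Substituting these paths into a branch of $J$ gives a branch of $J'$ whose contraction is the given branch. So $\Br(J)\subseteq\kappa(\Br(J'))$, and the claim follows from $\B^\sharp=\B\circ\kappa$.
\end{proof}

\subsection{Expanding Tree-Like Justifications}

Let $J$ be a justification for $x$ in $\Compress^\tau(\JS)$. For each node $n$ with label $z\in D$, fix a rule $z\gets A_n$ of $R$ and a function $\varphi_n$ that produce, by (C2), the case used at $n$. If $x\in E$, then the root $n$ is the only node with a label in $E$. In that case put $A_n=\{x\}$, and let $\varphi_n(x)$ be the case used at $n$. A \emph{call} of $J$ is a pair $(n,y)$ with $n$ internal and $y\in A_n\cap E$. For every call, $y\gets\varphi_n(y)$ is a rule of type (C1), and each fact of $\varphi_n(y)$ labels a successor of $n$.

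\begin{lemma}\label{lem:expand}
For every tree-like justification $J$ for $x$ in $\Compress^\rt(\JS)$, there is a tree-like justification $J'$ for $x$ in $\Merge^\sharp(\JS)$ with $\Out(J')\subseteq\Out(J)$.
\end{lemma}

\begin{proof}
By induction, each call $(n,y)$ with $y\in E_i$ has a justification $H_{n,y}$ for $y$ in $\Merge^\sharp(\JS_i)$ with $\Out(H_{n,y})\subseteq\varphi_n(y)$. Take these to be disjoint from each other and from $J$. The label of a leaf of $H_{n,y}$ lies in $\Out(H_{n,y})$, so we can identify that leaf with an equally labelled successor of $n$ in $J$.

At each node $n$ of $J$ with label in $D$, keep only the edges to nodes with label in $A_n$, and add an edge to the root of each $H_{n,y}$. If $x\in E$, use the root of $H_{n,x}$ in place of the root $n$ of $J$. Let $J'$ be the unravelling of the resulting graph from its root. It is a justification in the merged frame.

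A path that enters $H_{n,y}$ either leaves it at a successor of $n$ in $J$, or stays in it forever. In the second case, its part in $H_{n,y}$ has a logical value that labels a successor of $n$ in $J$. Hence $\kappa(\Br(J'))\subseteq\Br(J)$.
\end{proof}

Theorem~\ref{thm:tree} follows from Lemmas~\ref{lem:shrink} and~\ref{lem:expand}.

\subsection{Expanding Graph-Like Justifications}

A \emph{raising} of a branch is the branch itself or, if it ends in a logical fact, the result of replacing that fact by a greater one.

\begin{lemma}\label{lem:paste}
Suppose all evaluations below the root are tail evaluations, and those among them that are not innermost are orderable. Let $J$ be a graph-like justification for $x$ in $\Compress^\rg(\JS)$, with any well-order of its nodes. Then there is a graph-like justification $J'$ for $x$ in $\Merge^\sharp(\JS)$ such that, for every $\bb\in\Br(J')$, the contraction $\kappa(\bb)$ is a raising of a branch of $J\dn$.
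\end{lemma}

\begin{proof}
We use induction on the scheme.

\emph{Step 1: one inner justification per call.} Let $p=(z,y)$ be a call of $J$ with $y\in E_i$. There is a graph-like justification $K$ for $y$ in $\Compress^\rg(\JS_i)$ with $\Out(K)\subseteq J(z)$. We claim that there is a graph-like justification $H_p$ for $y$ in $\Merge^\sharp(\JS_i)$ with
\begin{equation}\label{eq:call}
\Out(H_p)\subseteq J(z)\up.
\end{equation}
If the $i$th child is innermost, take $H_p=K$. Otherwise Lemma~\ref{lem:tail} gives a well-order with $\Out(K\dn)\subseteq\Out(K)\up$. Let $H_p$ be given by the induction hypothesis for $K$ and this well-order. The root evaluation of $\JS_i$ is plain, so $\Out(H_p)\subseteq\Out(K\dn)\up\subseteq\Out(K)\up$. This proves the claim.

\emph{Step 2: one rule per fact.} The sets $J\dn(z)$ are initial segments of a well-order, so they are well-ordered by inclusion. Breaking ties by an arbitrary well-order, we obtain a well-order $\sqsubseteq$ of the calls such that
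\begin{equation}\label{eq:order}
(z',y')\sqsubseteq(z,y)\quad\text{implies}\quad J\dn(z')\subseteq J\dn(z).
\end{equation}
For each $e\in E$ that is a node of some $H_p$, let $\mu(e)$ be the least such call $p$, and select for $e$ the case $H_{\mu(e)}(e)$. Here $e$ is internal in $H_p$, because the rules of $\JS_i$ mention no fact of $E\setminus E_i$. For each node $z\in D$ of $J$, select the case $A_z$.

A fact in a selected case is a node of $J$ or of some $H_p$. By \eqref{eq:call}, the leaves of $H_p$ are logical facts or nodes of $J$. So every defined fact in a selected case has a selected case itself, and so does $x$. Following the selected cases from $x$ therefore gives a graph-like justification $J'$ in the merged frame.

\emph{Step 3: the outcome of a call.} Let $p=(z,y)$ be a call with $y\in E_i$. Let $\mathbf c=e_0e_1\cdots$ be a path that starts at $e_0=y$ and follows the selected cases, either forever in $E_i$ or up to and including its first fact outside $E_i$. We show that
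\begin{equation}\label{eq:exit}
\B^\sharp_i(\mathbf c)\in J\dn(z)\up.
\end{equation}
We have $\mu(e_0)\sqsubseteq p$. If $e_{k+1}\in E_i$, then $\mu(e_{k+1})\sqsubseteq\mu(e_k)$, since $e_{k+1}$ is a node of $H_{\mu(e_k)}$. So the sequence of calls $\mu(e_k)$ has a last or eventually constant value $q=(z',y')\sqsubseteq p$.

If $\mathbf c$ is finite, its last fact is a leaf of $H_q$. If $\mathbf c$ is infinite, a suffix of it is a path of $H_q$, and hence a suffix of a branch of $H_q$. By Lemma~\ref{lem:sharp}, $\B_i^\sharp$ is a tail evaluation, so $\B_i^\sharp(\mathbf c)\in\Out(H_q)$ in both cases. By \eqref{eq:call} and \eqref{eq:order},
\[
\Out(H_q)\subseteq J(z')\up\subseteq J\dn(z')\up\subseteq J\dn(z)\up,
\]
which proves \eqref{eq:exit}.

\emph{Step 4: contraction.} Let $\bb\in\Br(J')$ and $\kappa(\bb)=z_0z_1\cdots$, so that $z_0=x$. Suppose $z_k$ is an internal node of $J$. Then either $z_{k+1}\in A_{z_k}\setminus E\subseteq J(z_k)$, or $z_{k+1}=\B_i^\sharp(\mathbf c)$ for a call $(z_k,y)$ and a path $\mathbf c$ as in Step~3. In both cases $z_{k+1}\in J\dn(z_k)\up$. If $z_{k+1}$ is not logical, it is a successor of $z_k$ in $J\dn$. If it is logical, it is the last fact of $\kappa(\bb)$, and it is at least as great as some logical successor of $z_k$ in $J\dn$. By induction on $k$, the branch $\kappa(\bb)$ is a raising of a branch of $J\dn$.
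\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}, $2\Rightarrow1$]
If the root is innermost, the two systems are equal. Otherwise the root evaluation is orderable. Fix $x$ and $\I$, and let $J$ be a graph-like justification for $x$ in the compression. Choose a well-order with $\val(J\dn,\I)=\val(J,\I)$, and take $J'$ from Lemma~\ref{lem:paste}. As the root evaluation is admissible, raising a branch does not decrease its value under $\I$. Hence $\val(J',\I)\geq\val(J\dn,\I)=\val(J,\I)$. This gives $\SV^\rg_{\Merge^\sharp(\JS)}\geq\SV^\rg_{\Compress^\rg(\JS)}$, and Theorem~\ref{thm:tree} gives the reverse inequality. If the fact space is finite, orderability has been applied only to finite justifications.
\end{proof}

\subsection{Necessity of Orderability}\label{app:nec}

\begin{proof}[Proof of Theorem~\ref{thm:graph}, $1\Rightarrow2$]
Let $\nu$ be a component with a child $\nu'$. Let $J$ be a graph-like justification for $x$ in some frame, let $V$ be its set of nodes, and let $\theta=\val(J,\I)$ under $\B_\nu$.

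We construct a nested system over $\T$. For each non-empty $S\subseteq V$, take a fresh positive fact $h_S$. The local facts of $\nu$ are the internal nodes of $J$ and their complements. This set contains no leaf of $J$, because the defined facts of the original frame are closed under $\tl$. The local facts of $\nu'$ are the $h_S$ and their complements. The other components have no local facts. The rules are
\[
z\gets\{h_S\mid S\cap J(z)\neq\emptyset\}\quad(z\text{ internal in }J),\qquad\qquad h_S\gets v\quad(v\in S).
\]
Each remaining defined fact gets the single case $\{\tr\}$; none of these facts is reachable from $x$. The fact space is generated by $V$ and the $h_S$, so it is finite if $J$ is. Extend $\I$ to the fresh facts arbitrarily. By Lemma~\ref{lem:empty}, we may compute supported values in the subsystem at $\nu$.

When unfolding the rule for $z$, we can replace each $h_S$ by an element of $S\cap J(z)$. Since the singletons are among the sets $S$, the resulting case is exactly $J(z)$. So $J$ is a justification in the compression. By assumption, there is then a graph-like justification $J'$ for $x$ in $\Merge^\sharp$ of value at least $\theta$.

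For every edge $z\to v$ of $J$, a justification in the merged frame that contains $z$ also contains the path $z\to h_{\{v\}}\to v$. So $J'$ contains all of $V$, and with each internal node $z$ of $J$ it contains all $h_S$ with $S\cap J(z)\neq\emptyset$. Let $c(S)\in S$ be the successor of $h_S$ in $J'$, or any element of $S$ if $h_S$ is not in $J'$. By transfinite recursion, put
\[
S_\alpha=V\setminus\{v_\beta\mid\beta<\alpha\},\qquad v_\alpha=c(S_\alpha),
\]
until $V$ is exhausted. Well-order $V$ by these indices.

Let $z\to v_\alpha$ be an edge of $J\dn$. Then $J(z)$ contains some $v\succeq v_\alpha$, and $v\in S_\alpha$. So $z\to h_{S_\alpha}\to v_\alpha$ is a path in $J'$. It follows that every branch of $J\dn$ is the contraction of a branch of $J'$. Therefore $\val(J\dn,\I)\geq\val(J',\I)\geq\theta$, and $\B_\nu$ is orderable.

The last sentence of the theorem is Lemma~\ref{lem:sharp}.
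\end{proof}

\section{Proofs for Section~\ref{sec:appl}}\label{app:appl}

Call a class of infinite sequences \emph{basic} if it has one of the following forms.
\begin{itemize}
\item[(I)] The sequences that visit $X$ infinitely often, where $X$ consists of no facts, the positive facts, the negative facts, or all non-logical facts.
\item[(II)] The sequences that eventually have a given sign.
\end{itemize}
The complement of a basic class is basic. The classes $W_\tr$ and $W_\un$ of $\Bkk$, $\Bwf$ and $\Bcwf$ are all basic.

\subsection{The Standard Evaluations}

\begin{proof}[Proof of Proposition~\ref{prop:standard}]
For $\Bkk$, $\Bwf$ and $\Bcwf$, it suffices by Lemma~\ref{lem:tail} to show that basic classes are orderable.

Let $G$ satisfy a class of form (I). Put $r(v)=0$ for $v\in X$, and $r(v)=\sup\{r(w)+1\mid v\to w\}$ otherwise. This is well defined because no infinite path avoids $X$. For a well-order that refines $r$, every edge of $G\dn$ with source outside $X$ strictly decreases $r$. So $G\dn$ satisfies the class.

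Let $G$ satisfy a class of form (II), and let $Y$ be the set of its nodes of the other sign. Write $v\gg w$ if some path from $v$ to $w$ uses an edge with source in $Y$. There is no infinite $\gg$-chain, so $r(v)=\sup\{r(w)+1\mid v\gg w\}$ is well defined. No edge of $G$ increases $r$, and edges with source in $Y$ strictly decrease it. For a well-order that refines $r$, the same is true in $G\dn$. So every infinite path of $G\dn$ visits $Y$ finitely often.

Now let $J$ be a graph-like justification for $x$. For $\Bsp$, take a well-order in which $J(x)$ is an initial segment. Then $\Out(J\dn)=J\dn(x)=J(x)=\Out(J)$.

For $\Bst$, let $P$ be the set of nodes reachable from $x$ by paths that consist of internal nodes with the sign of $x$. Let $Q$ be the set of successors of nodes of $P$ that are not in $P$. Each $q\in Q$ is a leaf or has the opposite sign, so $Q\subseteq\Out(J)$. Take a well-order that lists $Q$ first, then $P$, and then the other nodes. If the subgraph on $P$ has no infinite path, order $P$ by rank. In $J\dn$, all successors of nodes of $P$ lie in $P\cup Q$. A branch of $J\dn$ that leaves $P$ thus does so for the first time at some $q\in Q$, and has value $q$. If a branch of $J\dn$ stays in $P$, then $J$ has an infinite path in $P$, and hence a branch that stays in $P$. The two branches have the same constant sign, and so the same value. Therefore $\Out(J\dn)=\Out(J)$.
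\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

We call a class \emph{uniform} if membership is unaffected by renaming and by deleting a finite prefix. A sequence is \emph{injective} if it repeats no fact, and \emph{generic} if, in addition, it contains no two complementary facts. Generic sequences with the same signs are renamings of each other. An infinite sequence is \emph{mixed} if both signs occur infinitely often. We first determine the values of injective sequences, and then pass to graphs.

\begin{lemma}\label{lem:inj}
Let $W$ be uniform, and let $W$ and its complement be orderable. An injective infinite sequence that eventually has the sign of a fact $a$ is in $W$ if and only if $a^\omega\in W$. Moreover, $W$ contains either all injective mixed sequences or none.
\end{lemma}

\begin{proof}
Split the non-empty finite injective words into $P=\{w\mid w^\omega\in W\}$ and $N=\{w\mid w^\omega\notin W\}$. Both classes are closed under renaming and rotation. They also have the following property.
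\begin{itemize}
\item[($*$)] An injective concatenation of words of $P$ is in $P$ if it is finite, and in $W$ if it is infinite. The same holds for $N$ and the complement of $W$.
\end{itemize}
Suppose a concatenation of words of $P$ violates this. The cycle or ray that it spells satisfies the complement of $W$. Take a well-order for which the downward closure does so too, and let $w$ be the factor whose first fact is least. The last fact of $w$ has an edge to the first fact of the next factor. In the closure it therefore has an edge to the first fact of $w$. So $w^\omega\notin W$, contrary to $w\in P$. The argument for $N$ is the same.

The first assertion follows by applying ($*$) to one-letter words. So does the second, if all one-letter words are in $P$ or all are in $N$. Assume that this is not the case, and denote generic words by their sign patterns. Exchanging $W$ and its complement if necessary, we may assume that ${+}{-}$, and hence ${-}{+}$, is in $P$. Exchanging the signs if necessary, we may also assume that ${+}\in P$.

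We claim that ${+}{-}^n\in P$ for all $n\geq1$. The word ${-}^{k+1}{+}^{k+1}$ is a rotation of $({-}^k{+}^k)({+}{-})$, so ${-}^k{+}^k\in P$ for all $k\geq1$ by induction. Suppose ${+}{-}^n\in N$. The word ${+}^{k+1}{-}^{n(k+1)}$ is a rotation of $({+}^k{-}^{nk})({-}^n{+})$, so ${+}^k{-}^{nk}\in N$ for all $k\geq1$. Consider a generic infinite sequence with pattern
\[
({-}{+})({-}^{n}{+}^{n})({-}^{n^2}{+}^{n^2})\cdots\;=\;{-}\,({+}{-}^{n})({+}^{n}{-}^{n^2})\cdots.
\]
By ($*$), the left-hand side is in $W$ and the right-hand side is not. This contradiction proves the claim.

Next let $av$ be any injective word with $a$ a positive fact and $v$ a word of negative facts, which may contain $\tl a$. Let $a'v'$ be a renamed copy on fresh facts. If $av\in N$, then $ava'v'\in N$ by ($*$). But its rotation $(va')(v'a)$ is a concatenation of two generic words of $P$, and so is in $P$. Hence $av\in P$.

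Every injective mixed sequence has a suffix that is a concatenation of such words $av$. By ($*$), it is in $W$.
\end{proof}

\begin{lemma}\label{lem:layers}
Let $U$ be a uniform orderable class that contains the same injective sequences as a basic class $U'$. Then every graph that satisfies $U'$ satisfies $U$.
\end{lemma}

\begin{proof}
Let $G$ satisfy $U'$, and let $\bb$ be an infinite path of $G$. If $U'$ has form (I), \emph{mark} the nodes of $G$ that are in $X$. If it has form (II), restrict $G$ to its nodes of the given sign, replace $\bb$ by a suffix in this subgraph, and mark all nodes. In both cases, no infinite path of $G$ avoids the marked nodes.

Take pairwise disjoint renamed copies $G_0,G_1,\dots$ of $G$, and form a graph $H$ on their union. An unmarked node keeps its outgoing edges. A marked node of $G_n$ has instead an edge to every node of $G_{n+1}$. There is no cycle of unmarked nodes, so every infinite path of $H$ is injective. Every such path also visits marked nodes infinitely often, and so lies in $U'$. Hence $H$ satisfies $U$, and so does $H\dn$ for some well-order.

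Let $\delta_n$ be the initial segment generated by the nodes of $G_n$. These segments cannot decrease strictly forever, so $\delta_n\subseteq\delta_{n+1}$ for some $n$. In $H\dn$, each marked node of $G_n$ then has an edge to every node of $G_n$. So $H\dn$ contains all edges of $G_n$, and with them a renaming of $\bb$. Therefore $\bb\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Orderability depends only on the values of graph-like justifications, so both ``if'' statements follow from Proposition~\ref{prop:standard}.

Conversely, let $\B$ be orderable. The classes $W_\tr$ and $W_\un$ are uniform, and they are orderable by Lemma~\ref{lem:tail}. As $\B$ respects negation, the complement of $W_\tr$ is $\tl W_\un$ and the complement of $W_\un$ is $\tl W_\tr$. Applying $\tl$ to all nodes of a graph shows that these complements are orderable too. So Lemma~\ref{lem:inj} applies to both classes.

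It follows that all eventually positive injective branches have one value $l$, that all eventually negative ones have value $\tl l$, and that all mixed ones have one value $l'$. The complement of a mixed branch is mixed, so $l'=\tl l'$, that is, $l'=\un$. Thus $\B$ agrees on injective branches with $\B'=\Bkk$, $\Bwf$ or $\Bcwf$, according as $l$ is $\un$, $\fa$ or $\tr$. If $\B$ is sign-based, this already gives $\B=\B'$.

In general, fix $\theta\in\{\un,\tr\}$, and let $W$ and $W'$ be the classes $W_\theta$ of $\B$ and $\B'$. We show that the same graphs satisfy them. A graph that satisfies $W'$ satisfies $W$, by Lemma~\ref{lem:layers}. Now suppose that $G$ has an infinite path $\bb$ in the complement $U'$ of $W'$. Then $G$ has a subgraph that has an infinite path and satisfies $U'$. If $U'$ has form (II), take the nodes and edges of a suffix of $\bb$ of constant sign. If it has form (I), start with the nodes and edges of $\bb$. Keep one outgoing edge at each node of $X$, and at every other node keep only the first edge of a shortest path to $X$. By Lemma~\ref{lem:layers}, this subgraph satisfies the complement of $W$. So $G$ does not satisfy $W$.

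Finally, under a tail evaluation, a graph-like justification has value at least $\theta$ if and only if all its leaves have $\I$-value at least $\theta$ and the subgraph on its internal nodes satisfies $W_\theta$. Hence $\B$ and $\B'$ give the same value to every graph-like justification.
\end{proof}

\end{document}
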